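# A short proof of exponential convergence for inertial dynamical systems with implicit Hessian-driven damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Sun and He proved that an inertial system with implicit Hessian-driven damping converges exponentially on strongly quasiconvex functions when its two damping parameters lie in a prescribed range. We give a simpler proof. In terms of two extrapolated points of the trajectory, the system becomes a symmetric pair of first-order equations, and a two-term energy decays by a single cancellation. The argument recovers their rate on their whole range and gives an explicit exponential rate for all other damping parameters. It also removes the parameter restrictions from their theorem on the perturbed system.

**Keywords:** Strong quasiconvexity · Implicit Hessian-driven damping · Exponential convergence · Lyapunov function

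## 1 Introduction

Let $n\ge1$ and let $f:\mathbb R^n\to\mathbb R$ be of class $C^1$. We are concerned with continuous-time methods for the problem
$$\min_{x\in\mathbb R^n}f(x).$$

The basic inertial model is Polyak's heavy ball system $\ddot x+\alpha\dot x+\nabla f(x)=0$ [12]. To attenuate its oscillations, Alvarez et al. [2] added an explicit Hessian-driven damping term:
$$\ddot x(t)+\alpha\dot x(t)+\beta\nabla^2f(x(t))\dot x(t)+\nabla f(x(t))=0.\tag{1}$$
A similar effect is obtained by evaluating the gradient at an extrapolated point, as in Alecsa et al. [1] and Attouch et al. [3]. With constant coefficients $\alpha>0$ and $\beta\ge0$, this gives the system with implicit Hessian-driven damping
$$\ddot x(t)+\alpha\dot x(t)+\nabla f\big(x(t)+\beta\dot x(t)\big)=0\tag{2}$$
and its perturbed version
$$\ddot x(t)+\alpha\dot x(t)+\nabla f\big(x(t)+\beta\dot x(t)\big)=\epsilon(t).\tag{3}$$

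For $\gamma$-strongly quasiconvex functions, exponential convergence was proved by Lara et al. [10] for the heavy ball system and by Hadjisavvas et al. [8] for (1). Both works use a quasar-convexity condition with a constant $\kappa>0$ (Assumption 3.1 below). In the same setting, Gao, Sun and He [7, Theorem 3.1] treated (2) for
$$0<\alpha\le\frac{\kappa+4}{4}\sqrt{\frac\gamma\kappa},\qquad 0\le\beta\le\frac{\sqrt{\alpha^2(\kappa+2)^4+16\gamma(\kappa+4)^3}-\alpha(\kappa+2)^2}{4\gamma(\kappa+4)}.\tag{4}$$
They showed that $f(x+\beta\dot x)-f(x^*)$, $\|x-x^*\|^2$ and $\|\dot x\|^2$ are all $\mathcal O\big(e^{-\frac{\alpha\kappa}{\kappa+4}t}\big)$, where $x^*$ is the minimizer. Theirs is the only earlier proof of this theorem that we know.

That proof uses a three-term energy written in $x$ and $\dot x$, whereas the hypotheses on $f$ act at the point $x+\beta\dot x$. The mismatch produces mixed terms, which are absorbed by two Young inequalities. Three coefficients must then be checked, and one of them is the quadratic polynomial in $\beta$ whose root appears in (4).

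We avoid the mismatch by eliminating $x$ and $\dot x$ from the energy computation. For a suitable $\theta$, the two points $x+\beta\dot x$ and $x+\theta\dot x$ solve a closed first-order system. This system is a known continuous form of Nesterov's method, and the energy we use is the usual one for it; see Chen and Luo [5], Even et al. [6], Maskan et al. [11] and, in a nonconvex setting, Hermant [9]. The variable $x+\beta\dot x$ was used in [3] to put (2) in a different first-order form. What we add is the choice of $\theta$ from the desired rate, and the estimate showing that this choice covers all of (4). The results are as follows.

1. We prove [7, Theorem 3.1] in full, by a short self-contained argument. The bound on $\beta$ in (4) enters only through the fact that $\beta$ times the rate is at most $7/8$.
2. The same proof gives exponential convergence of (2) for every $\alpha>0$ and $\beta\ge0$.
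3. The conclusions of [7, Theorem 3.2] for (3) also hold for every $\alpha>0$ and $\beta\ge0$.

Section 2 fixes notation and proves two elementary facts. Section 3 treats the systems (2) and (3), and Section 4 concludes. The discrete algorithms of [7] are analyzed there by a separate argument and are not considered here.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. The function $f$ is *$\gamma$-strongly quasiconvex*, with $\gamma>0$, if for all $u,w\in\mathbb R^n$ and $\tau\in[0,1]$,
$$f\big((1-\tau)u+\tau w\big)\le\max\{f(u),f(w)\}-\tau(1-\tau)\frac\gamma2\|u-w\|^2.$$
Let $x^*$ denote its minimizer. A translation changes neither the hypotheses nor the form of the systems, so **in all proofs we take $x^*=0$ and $f(x^*)=0$.**

The first fact is the easy part of a characterization due to Vladimirov et al. [13].

**Lemma 2.1.** *If $f$ is $\gamma$-strongly quasiconvex, then $\langle\nabla f(u),u-x^*\rangle\ge\frac\gamma2\|u-x^*\|^2$ for all $u\in\mathbb R^n$.*

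*Proof.* Taking $w=0$ in the definition gives $f(u)-f(u-\tau u)\ge\tau(1-\tau)\frac\gamma2\|u\|^2$. Divide by $\tau$ and let $\tau\downarrow0$. ∎

The second fact is standard and is needed only for the perturbed system.

**Lemma 2.2.** *Let $a>0$, let $h\ge0$ be locally integrable on $[t_0,+\infty)$, and put $H(t)=\int_{t_0}^te^{-a(t-s)}h(s)\,ds$. If $h$ is integrable or tends to $0$, then $H(t)\to0$. If $h(t)=\mathcal O(t^{-q})$ with $q>0$, then $H(t)=\mathcal O(t^{-q})$.*

*Proof.* For integrable $h$, use dominated convergence. In the other cases $h$ is eventually bounded, and splitting the integral at $t/2$ gives $H(t)\le\mathcal O(te^{-at/2})+a^{-1}\sup_{s\ge t/2}h(s)$. ∎

## 3 The continuous-time dynamics approach

We work under the same assumption as [7].

**Assumption 3.1.** There is $\kappa>0$ such that $\langle\nabla f(u),u-x^*\rangle\ge\kappa\big(f(u)-f(x^*)\big)$ for all $u\in\mathbb R^n$.

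The constant $\kappa$ cannot be large. For convex functions this was observed by Aujol et al. [4, Lemmas 2.2 and 2.5], and their argument applies here.

**Lemma 3.1.** *If $f$ is $\gamma$-strongly quasiconvex and satisfies Assumption 3.1, then $\kappa\le2$.*

*Proof.* Let $\varphi(\tau)=f(\tau u)$ with $\|u\|=1$. For $\tau>0$, Lemma 2.1 gives $\varphi'(\tau)\ge\gamma\tau/2$, and Assumption 3.1 says that $\tau^{-\kappa}\varphi(\tau)$ is nondecreasing. Hence $\frac\gamma4\tau^2\le\varphi(\tau)\le\tau^\kappa\varphi(1)$ on $(0,1]$. Let $\tau\downarrow0$. ∎

We now state the main result. Its last sentence is [7, Theorem 3.1].

**Theorem 3.1.** *Let $f$ be $\gamma$-strongly quasiconvex and satisfy Assumption 3.1. Let $\alpha>0$ and $\beta\ge0$, and let $x:[t_0,+\infty)\to\mathbb R^n$ solve (2). If $r>0$ satisfies*
$$r\le\frac{\alpha\kappa}{\kappa+2},\qquad 4r(\alpha-r)\le\gamma,\qquad \beta r\le\frac78,\tag{5}$$
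*then, as $t\to+\infty$,*
$$f\big(x(t)+\beta\dot x(t)\big)-f(x^*)=\mathcal O(e^{-rt}),\qquad\|x(t)-x^*\|=\mathcal O(e^{-rt/2}),\qquad\|\dot x(t)\|=\mathcal O(e^{-rt/2}).$$
*In particular, if $\alpha$ and $\beta$ satisfy (4), these estimates hold with $r=\frac{\alpha\kappa}{\kappa+4}$.*

*Proof.* Define $\lambda$ and $\theta$ by
$$\lambda+r=\alpha,\qquad\lambda\theta+\beta r=1.$$
The conditions (5) become $2r\le\kappa\lambda$, $\;4\lambda r\le\gamma$ and $\lambda\theta\ge\frac18$. In particular, $\lambda$ and $\theta$ are positive. Put
$$y=x+\beta\dot x,\qquad z=x+\theta\dot x,\qquad g=\nabla f(y).$$
Since $1-\alpha\beta=\lambda(\theta-\beta)$ and $1-\alpha\theta=r(\beta-\theta)$, substituting $\ddot x=-\alpha\dot x-g$ gives
$$\dot y=\lambda(z-y)-\beta g,\qquad\dot z=r(y-z)-\theta g.\tag{6}$$

Consider the energy
$$\mathcal E=\theta f(y)+\frac\lambda2\|z\|^2.$$
When we differentiate it along (6), the two terms $\pm\lambda\theta\langle g,z\rangle$ cancel, and
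$$\dot{\mathcal E}=\lambda r\langle z,y-z\rangle-\lambda\theta\langle g,y\rangle-\beta\theta\|g\|^2.$$
We have $\langle z,y-z\rangle\le\frac12\|y\|^2-\frac12\|z\|^2$, and $rf(y)\le\frac\lambda2\langle g,y\rangle$ by Assumption 3.1. Therefore
$$\dot{\mathcal E}+r\mathcal E\le\frac{\lambda r}2\|y\|^2-\frac{\lambda\theta}2\langle g,y\rangle-\beta\theta\|g\|^2.\tag{7}$$
Lemma 2.1 gives $\langle g,y\rangle\ge2\lambda r\|y\|^2$, and hence $\|g\|\ge2\lambda r\|y\|$. Thus
$$\dot{\mathcal E}+r\mathcal E\le\frac{\lambda r}2\big(1-2\lambda\theta-8\lambda\theta\,\beta r\big)\|y\|^2\le0,$$
because $8\lambda\theta\ge1$ and $\lambda\theta+\beta r=1$. It follows that $f(y(t))$ and $\|z(t)\|^2$ are $\mathcal O(e^{-rt})$.

To return to $x$, solve $x+\theta\dot x=z$:
$$x(t)=e^{-(t-t_0)/\theta}x(t_0)+\frac1\theta\int_{t_0}^te^{-(t-s)/\theta}z(s)\,ds,\qquad\dot x=\frac{z-x}\theta.\tag{8}$$
Since $\lambda\theta\le1$ and $\kappa\le2$, we have $1/\theta\ge\lambda\ge r>r/2$. So $x(t)$, and then $\dot x(t)$, are $\mathcal O(e^{-rt/2})$.

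Finally, assume (4) and let $r=\frac{\alpha\kappa}{\kappa+4}$. The first condition in (5) is clear. The second is exactly the bound on $\alpha$, which also gives $r\le\frac14\sqrt{\kappa\gamma}$. By $\sqrt{a^2+b}-a\le\sqrt b$ for $a,b\ge0$, the bound on $\beta$ gives $\beta\le\sqrt{(\kappa+4)/\gamma}$. Hence, by Lemma 3.1,
$$\beta r\le\tfrac14\sqrt{\kappa(\kappa+4)}\le\tfrac14\sqrt{12}<\tfrac78.\qquad∎$$

**Remark 3.1.**

(i) The conditions (5) can always be met. For any $\alpha>0$ and $\beta\ge0$, one may take
$$r=\min\Big\{\frac{\alpha\kappa}{\kappa+2},\ \frac\gamma{4\alpha},\ \frac7{8\beta}\Big\},$$
omitting the last entry if $\beta=0$. So (2) converges exponentially for all damping parameters.

(ii) For twice differentiable $f$, Hadjisavvas et al. [8, Theorem 5] obtain the exponent $\frac{\alpha\kappa}{\kappa+2}$ for the explicit system (1) when $\alpha^2\le\frac{\gamma(\kappa+2)^2}{8\kappa}$ and $\beta\le\frac{\kappa+2}{\kappa\alpha}$. It is noted in [7, Remark 3.2] that the exponent found there for (2) is smaller. Theorem 3.1 gives the exponent $\frac{\alpha\kappa}{\kappa+2}$ for (2) as well, for the same $\alpha$ and for $\beta\le\frac78\cdot\frac{\kappa+2}{\kappa\alpha}$.

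(iii) The agreement in (ii) has a simple reason. If $f$ is $C^2$, differentiating $\dot y+\beta\nabla f(y)=(1-\alpha\beta)\dot x$ shows that $y$ solves (1). Theorem 3.1 does not follow from [8, Theorem 5] in this way, however. It assumes only $f\in C^1$, and for every $\kappa\le2$ the range (4) allows larger values of $\alpha$.

We turn to the system (3). Its solutions are understood to have a locally absolutely continuous derivative and to satisfy the equation almost everywhere. The following result was proved in [7, Theorem 3.2] under upper bounds on $\alpha$ and $\beta$.

**Theorem 3.2.** *Let $f$ be $\gamma$-strongly quasiconvex and satisfy Assumption 3.1. Let $\alpha>0$ and $\beta\ge0$ be arbitrary, and let $x:[t_0,+\infty)\to\mathbb R^n$ solve (3) with $\int_{t_0}^{+\infty}\|\epsilon(t)\|^2dt<+\infty$. Then, as $t\to+\infty$:*

*(i) $f(x(t)+\beta\dot x(t))\to f(x^*)$, $\;x(t)\to x^*$ and $\dot x(t)\to0$.*

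*(ii) If also $\|\epsilon(t)\|=\mathcal O(t^{-p})$ for some $p>0$, then*
$$f\big(x(t)+\beta\dot x(t)\big)-f(x^*)=\mathcal O(t^{-2p}),\qquad\|x(t)-x^*\|=\mathcal O(t^{-p}),\qquad\|\dot x(t)\|=\mathcal O(t^{-p}).$$

*Proof.* Choose $r>0$ satisfying (5) and $\beta r\le\frac12$, and keep the notation of the previous proof. The two equations in (6) acquire the terms $\beta\epsilon$ and $\theta\epsilon$, so the right side of (7) acquires $\beta\theta\langle g,\epsilon\rangle+\lambda\theta\langle z,\epsilon\rangle$. Now $\lambda\theta\ge\frac12$, so the first two terms on the right side of (7) have a nonpositive sum. Thus, almost everywhere,
$$\dot{\mathcal E}+r\mathcal E\le\beta\theta\langle g,\epsilon-g\rangle+\lambda\theta\langle z,\epsilon\rangle\le\frac{\lambda r}4\|z\|^2+C\|\epsilon\|^2\le\frac r2\mathcal E+C\|\epsilon\|^2,$$
where $C=\frac{\beta\theta}4+\frac{\lambda\theta^2}r$. Integration yields
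$$\mathcal E(t)\le e^{-r(t-t_0)/2}\mathcal E(t_0)+C\int_{t_0}^te^{-r(t-s)/2}\|\epsilon(s)\|^2ds.$$
By Lemma 2.2, $\mathcal E(t)\to0$, and $\mathcal E(t)=\mathcal O(t^{-2p})$ in case (ii). This controls $f(y)$ and $\|z\|^2$. The claims about $x$ and $\dot x$ follow from (8) and Lemma 2.2 with $h=\|z\|$. ∎

## 4 Conclusions

Written in the two extrapolated points $x+\beta\dot x$ and $x+\theta\dot x$, the system with implicit Hessian-driven damping takes the first-order form (6). The theorem of Gao, Sun and He then follows from one energy inequality and one linear differential equation. The range (4) serves only to ensure the particular exponent $\frac{\alpha\kappa}{\kappa+4}$: exponential convergence and stability under perturbations hold for all damping parameters. We have not tried to optimize the constants in (5).
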